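# Gradual Escalation in a Sequential Contest with Failures and a Right of Reply

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contest of Pannunzio, Shaffer, Shaver and Sundaram, each of two players makes one attempt, and greater effort makes a costly failure more likely. We ask what happens if the players may keep answering each other until one fails or folds. We assume a common failure exponent, positive failure costs and a positive opening mark. When the players' folding thresholds differ, the subgame-perfect outcome is unique, except at countably many opening marks. The players either match each other until one fails, or climb an explicit ladder of marks at whose top the player with the lower threshold folds. The ladder can be arbitrarily long. For equal abilities we solve it in closed form. At low opening marks, perpetual matching then occurs if the larger failure cost is below one third of the gain from winning, and it does not occur otherwise. Just above one third, and for vanishing opening marks, the higher-cost player's utility oscillates infinitely often in her own cost.

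## I. Introduction

A *contest with failures* is one in which a competitor chooses how much to attempt and risks achieving nothing. Pannunzio, Shaffer, Shaver and Sundaram [1] solve such a contest between a leader and a follower with different abilities and failure costs. The follower matches the leader's effort below a threshold and folds above it. Earlier work on games of boldness [2], [3] shows that, with full information, the order of play favors later competitors. In [1] the follower profits from a special right: once she has matched, the leader cannot answer. Jump-offs and games of dare grant no such right, and we ask what replaces the strategies of [1] when it is removed.

The literature on escalation offers several possible answers. In races [4] and in the dollar auction with budgets [5], backward induction typically makes one side give up at once. Wars of attrition with complete information often have many equilibria [6]. Brinkmanship models obtain protracted conflict from private information [7], [8]. In contribution and bargaining games, players advance in small alternating steps [9], whose size can be limited by an outside option [10]. These models do not cover players who choose a common level of difficulty and each bear their own risk of failing at it.

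We solve that game. Constructing steps backward from indifference conditions is an idea from [4], [9], and perpetual matching will act like the outside option of [10]. Our uniqueness proof adapts the practice of bounding equilibrium payoff sets [11], [12] and of passing to limits of truncated games [13]. Our contributions are the following.

1. For distinct folding thresholds, we construct an equilibrium. Outside a countable set of opening positions, we prove that its outcome is unique among all randomized, history-dependent equilibria, and that finite-horizon equilibrium payoffs converge to its payoffs.
2. We identify a critical failure cost at which the number of raises diverges. For equal abilities it is $1/3$ of the gain from winning, and we give the ladder explicitly.

Section II states the model and Section III finds the equilibrium. Section IV studies the length of the ladder and the utilities. Section V concludes.

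## II. Problem Formulation

As in [1], Player $i\in\{1,2\}$ fails at effort $x$ with probability $\min\{(x/x_{i,\max})^r,1\}$, where $r\ge1$. Winning pays $W_1$, losing pays $W_2<W_1$, and failing costs a further $c_i>0$. We measure effort by $t=x^r$ and write
$$a_i=x_{i,\max}^r,\qquad f_i(t)=\min\{t/a_i,1\},\qquad q_i=1-f_i,\qquad \bar c_i=\frac{c_i}{W_1-W_2}.$$

### A. The Right of Reply

The game starts from an opening mark $t_0>0$, and the players alternate. Either may start. A *position* $(p,t)$ consists of the mover $p$ and the standing mark $t$; the other player is the *waiter*. The mover either *folds*, and loses, or *attempts* some $y\ge t$. Attempting $y=t$ is *matching*. If she fails, she loses and pays $c_p$. If she succeeds, $y$ becomes the standing mark and the turn passes. Failures are independent.

With horizon $N$, a player who makes the $N$-th successful attempt wins. The game of [1] is the case $N=2$, $t_0=0$. We take $N=\infty$ unless stated otherwise. Each attempt fails with probability at least $\min_i f_i(t_0)>0$, so play ends almost surely. *Equilibrium* means subgame-perfect equilibrium in behavioral strategies.

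The normalized utility $\bar u_i$ of [1] is $1$ for winning, $0$ for folding and $-\bar c_i$ for failing. We use the equivalent *payoff* $(\bar u_i+\bar c_i)/(1+\bar c_i)$. It is $1$ for winning, $0$ for failing, and
$$\gamma_i=\frac{\bar c_i}{1+\bar c_i}$$
for losing without failing. The folding threshold of [1] is $\theta_i=a_i/(1+\bar c_i)$, and it satisfies $q_i(\theta_i)=\gamma_i$. We label the players so that $\theta_1\le\theta_2$. In particular, $\theta_1<\min\{a_1,a_2\}$.

### B. Perpetual Matching

For $t<\min\{a_1,a_2\}$, including $t\le0$, define the strictly decreasing function
$$w_i(t)=\frac{a_i-t}{a_1+a_2-t}.$$
If $t>0$ and $j$ is the opponent of $i$, then
$$w_i=q_i(1-w_j),\qquad 1-w_i=f_i+q_iw_j=\frac{f_i}{1-q_1q_2}.\tag{1}$$
Thus $w_i(t)$ is the mover's chance of winning if both players match $t$ forever. It is the fixed point of the contraction $v\mapsto q_i(t)\big(f_j(t)+q_j(t)v\big)$.

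## III. Optimal Strategies for the Two Players

Let $i_k=1$ for even $k$ and $i_k=2$ for odd $k$. We define *rungs* $\rho_k$ and payoffs $\lambda_k,\mu_k$. Start with
$$\rho_0=a_1-\bar c_1a_2,\qquad \lambda_0=\gamma_1=w_1(\rho_0),\qquad \mu_0=1.$$
As long as $\rho_k>0$, put $j=i_{k+1}$ and define
$$\lambda_{k+1}=q_j(\rho_k)\mu_k,\qquad \mu_{k+1}=1-w_j(\rho_k),\qquad w_j(\rho_{k+1})=\lambda_{k+1}.\tag{2}$$
Lemma 1 below shows that the rungs are well defined and strictly decreasing. Let $L\le\infty$ be the number of positive rungs. Put $\rho_\infty=\lim\rho_k$ if $L=\infty$, and $\rho_\infty=0$ otherwise. Also put $\rho_{-1}=\infty$.

The *ladder profile* prescribes the following at a mark $t>0$.

- If $t\ge\rho_0$, Player 1 folds. Player 2 matches if $t<\theta_2$ and folds otherwise.
- If $\rho_k\le t<\rho_{k-1}$ with $k\ge1$, Player $i_k$ attempts $\rho_{k-1}$, and her opponent matches.
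- If $t\le\rho_\infty$, both players match.

Call the positions $(i_k,\rho_k)$ and $(2,\theta_2)$ *ties*.

**Theorem 1.**

(a) *The ladder profile is an equilibrium. Its payoffs to the mover $p$ and to the waiter are*
$$e_p(t)=\begin{cases}(\lambda_k,\ \mu_k), & \rho_k\le t<\rho_{k-1},\ p=i_k,\\ \big(q_p(t)\mu_k,\ f_p(t)+q_p(t)\lambda_k\big), & \rho_k\le t<\rho_{k-1},\ p\ne i_k,\ t<\theta_2,\\ (\gamma_2,\ 1), & t\ge\theta_2,\ p=2,\\ \big(w_p(t),\ 1-w_p(t)\big), & t\le\rho_\infty.\end{cases}$$

*Suppose further that $\theta_1<\theta_2$ and that the opening position $(p,t_0)$ is not a tie. Then:*

(b) *Every equilibrium generates the same distribution of plays as the ladder profile.*

(c) *The payoffs of any sequence of equilibria with horizons $N\to\infty$ converge to $e_p(t_0)$.*

**Key insights:** Perpetual matching ends in a failure with certainty, whereas a fold saves a failure cost. Both players can therefore gain by reaching $\rho_0$, where Player 1 gives up, but each wants the other to take the risk of getting there. A player accepts a step only if it leaves her as well off as perpetual matching would. This fixes the spacing of the rungs. If the steps shrink too fast, the ladder never reaches the opening mark and nobody raises.

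The ladder does not depend on $\bar c_2$, which only helps decide who has the higher threshold. By (c), the value of having the last word vanishes as the horizon grows.

### A. Building the Proof of Theorem 1

**Lemma 1.** *We have $\rho_0<\theta_1$. Wherever they are defined, the rungs strictly decrease, $\lambda_k+\mu_k>1$, and $\lambda_{k+2}>\lambda_k$. If $\rho_k>0$, $i=i_k$ and $j=i_{k+1}$, then*
$$\mu_{k+1}=f_j(\rho_k)+q_j(\rho_k)\lambda_k,\qquad q_i(\rho_k)\mu_{k+1}=\lambda_k.\tag{3}$$

*Proof.* By (1), $w_1(\theta_1)<q_1(\theta_1)=w_1(\rho_0)$, so $\rho_0<\theta_1$. Clearly $\lambda_0+\mu_0>1$.

Suppose $\rho_k>0$ and $\mu_k>1-\lambda_k=1-w_i(\rho_k)$. Then (1) and (2) give $w_j(\rho_k)<\lambda_{k+1}<1$. Since $w_j\to1$ at $-\infty$, the rung $\rho_{k+1}$ exists and lies below $\rho_k$. Also $\mu_{k+1}>1-\lambda_{k+1}$, which continues the induction. Finally, $\lambda_{k+2}=w_i(\rho_{k+2})>\lambda_k$, and (3) is (1) evaluated at $\rho_k$. ∎

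We treat finite and infinite horizons together. For $t>0$, let $E_p(t)$ be the set of limits of equilibrium payoff pairs (mover, waiter) in games with first mover $p$, opening marks $t_n\to t$ and horizons $N_n\to\infty$. We allow $N_n=\infty$, so $E_p(t)$ contains every equilibrium payoff pair of the infinite game.

Writing $p'$ for the opponent of $p$, define the possible results of each action by
$$P_p(\text{fold})=\{(\gamma_p,1)\},\qquad P_p(y)=\big\{\big(q_p(y)h',\ f_p(y)+q_p(y)v'\big):(v',h')\in E_{p'}(y)\big\}.$$
An action *pays less than* $\lambda$ if every point of its set has first coordinate below $\lambda$. The phrases "pays at most" and "pays exactly" are read in the same way.

**Lemma 2.** *Let $(v,h)\in E_p(t)$.*

(E1) *There are actions $y^-,y^+$ available at $t$, and numbers $h^-\le h\le h^+$, with $(v,h^\pm)\in P_p(y^\pm)$.*

(E2) *For each available action $y$, some point of $P_p(y)$ has first coordinate at most $v$.*

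(E3) *If $t<\min\{a_1,a_2\}$, then $v\ge w_p(t)$ and $h\ge1-w_p(t)$.*

*Proof.* Take equilibria with payoffs $(v_n,h_n)\to(v,h)$. Almost every opening action used in the $n$-th equilibrium gives the mover $v_n$. Among these actions, one gives the waiter at most $h_n$ and one gives her at least $h_n$. Each is a fold or an attempt below $a_p$, because $v_n\ge\gamma_p>0$. Passing to a subsequence along which these actions and their continuation payoffs converge proves (E1).

For (E2), apply the same compactness argument to the deviation of folding or of attempting $\max\{y,t_n\}$.

For (E3), let the waiter always match. Consider a round in which $p$ attempts $y\ge t_n$ and, if $p$ succeeds, the waiter matches. Given that the game ends in this round, the waiter wins with probability $f_p(y)/(1-q_1(y)q_2(y))$. This continuous function equals $1-w_p(y)$ below $\min\{a_1,a_2\}$ and $f_p(y)$ above, so it is nondecreasing. The waiter also wins if $p$ folds, and the horizon is reached with probability $o(1)$. Hence $h\ge1-w_p(t)$. A mover who always matches likewise secures $q_p(t)(1-w_{p'}(t))=w_p(t)$ in the limit. ∎

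Call an available action $y$ *viable* at $(p,t)$ if some point of $P_p(y)$ has the same first coordinate as some point of $E_p(t)$. The actions in (E1) are viable. So is almost every action used in an equilibrium of the infinite game. The next lemma drives the uniqueness proof.

**Lemma 3.** *Let $0<s\le\theta_1$, $\{i,j\}=\{1,2\}$ and $\lambda>w_j(s)$. Let $D$ be $(0,s]$ or $(0,s)$. Suppose that:*

- *at every mark in $D$, each viable action of $i$ is an attempt at most $s$;*
- *every action of $j$ other than an attempt in $D$ pays at most $\lambda$.*

*Then for some $t\in(0,s)$, every attempt of $j$ in $D\cap[t,s]$ pays less than $\lambda$.*

*Proof.* Put $\Phi(m)=q_j(t)\big(f_i(s)+q_i(s)m\big)$. Since $\lambda>w_j(s)$, we can choose $t<s$ with $\Phi(\lambda)<\lambda$. Let $M\le1$ be the supremum of the first coordinates in $E_j(y)$ over $y\in[t,s]$.

By (E1) and the first hypothesis, each attempt of $j$ in $D\cap[t,s]$ pays at most $\Phi(M)$. By (E1) and the second hypothesis, $M\le\max\{\lambda,\Phi(M)\}$. The slope of $\Phi$ is below $1$, so $M\le\lambda$. Therefore $\Phi(M)<\lambda$. ∎

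Let $y_0$ denote folding, and let $y_k$ denote the attempt $\rho_{k-1}$ for $k\ge1$.

**Lemma 4.** *Let $\theta_1<\theta_2$. For every finite $k\le L$:*

(i) $P_{i_k}(y_k)\subseteq[0,\lambda_k]\times\{\mu_k\}$.

(ii) *Every other action of $i_k$, apart from attempts in $(0,\rho_k]$, pays less than $\lambda_k$.*

(iii) *If $t\le\rho_{k-1}$, every point of $E_{i_k}(t)$ has first coordinate at least $\lambda_k$.*

*Consequently, at every positive mark $t\in(\rho_k,\rho_{k-1}]$, only $y_k$ is viable for $i_k$, and $E_{i_k}(t)=\{(\lambda_k,\mu_k)\}$.*

*Proof.* The consequence follows from (i)–(iii) and (E1). We prove (i)–(iii) by induction.

*Base case.* For $k=0$, only (ii) needs proof. Let $s\ge\max\{\rho_0,0\}$ be the least number such that every attempt of Player 1 above $s$ pays less than $\gamma_1$. Then $s\le\theta_1$. Above $s$ we have $E_1=\{(\gamma_1,1)\}$, so an attempt $y>s$ by Player 2 pays exactly $q_2(y)$.

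Suppose $s>\max\{\rho_0,0\}$. By (E2), Player 2's payoff at marks up to $s$ is at least $q_2(s)$. This exceeds $\gamma_2$ because $s<\theta_2$. So neither folding nor an attempt above $s$ is viable for her there. Lemma 3, with $j=1$, $\lambda=\gamma_1$ and $D=(0,s]$, now contradicts the minimality of $s$.

*Inductive step.* Assume the claims up to $k$, with $\rho_k>0$. Put $i=i_k$ and $j=i_{k+1}$.

*Step 1: above the rung.* An attempt $y\in(\rho_k,\rho_{k-1}]$ by $j$ pays exactly $q_j(y)\mu_k$. This is below $\lambda_{k+1}$ and tends to it as $y\downarrow\rho_k$. Thus (E2) gives (iii) for $k+1$.

If $k\ge1$, folding and attempts above $\rho_{k-1}$ pay $j$ at most $\lambda_{k-1}<\lambda_{k+1}$. If $k=0$, folding pays her $\gamma_2<q_2(\rho_0)=\lambda_1$. Hence (ii) for $k+1$ holds for folding and for all attempts above $\rho_k$.

*Step 2: at the rung.* Evaluate all functions at $\rho_k$. By Step 1, only matching is viable there for $j$. By the induction hypothesis, only matching and $y_k$ can be viable for $i$. Let $M$ and $H$ be the suprema of the two coordinates on $E_i(\rho_k)$. Applying (E1) to each player in turn gives
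$$M\le\max\{\lambda_k,\ q_i(f_j+q_jM)\},\qquad H\le\max\{\mu_k,\ f_i+q_iq_jH\}.$$
By (1), the two contractions on the right have fixed points $\lambda_k$ and $1-\lambda_k<\mu_k$. So $M\le\lambda_k$ and $H\le\mu_k$. Together with (iii), this gives $E_i(\rho_k)\subseteq\{\lambda_k\}\times[0,\mu_k]$. Now (2) and (3) give (i) for $k+1$.

*Step 3: below the rung.* Let $s\in[\max\{\rho_{k+1},0\},\rho_k]$ be the least number such that every attempt of $j$ in $(s,\rho_k)$ pays less than $\lambda_{k+1}$. Then $E_j=\{(\lambda_{k+1},\mu_{k+1})\}$ on $(s,\rho_k]$. Suppose $s>\max\{\rho_{k+1},0\}$, so that $\lambda_{k+1}>w_j(s)$. Put $D=(0,s]\setminus\{\rho_k\}$.

At a mark $t\in D$, (E3) gives $i$ at least $w_i(t)>\lambda_k$. So folding and attempts above $\rho_k$ are not viable for her. An attempt $y\in(s,\rho_k]$ pays her exactly $q_i(y)\mu_{k+1}$. Any attempt in $(s,y)$ pays more, so $y$ is not viable either.

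The first hypothesis of Lemma 3 therefore holds. The second holds with $\lambda=\lambda_{k+1}$, by Steps 1 and 2 and the choice of $s$. Lemma 3 contradicts the minimality of $s$, which completes (ii). ∎

### B. Proof of Theorem 1

*Part (a).* The payoff formulas follow from (1)–(3) by induction on $k$. Let $V_p(t)$ be the first coordinate of $e_p(t)$. It is nonincreasing between rungs, and (2) and (3) make it continuous at each rung. It is also continuous at $\rho_\infty$ when $\rho_\infty>0$, since $V_{i_k}(\rho_k)=w_{i_k}(\rho_k)$. Hence $V_p$ is nonincreasing, and $V_p\ge\gamma_p$.

We claim that attempting $y$, with the profile followed afterwards, gives $p$ at most $V_p(y)$. If the profile tells $p$ to match at $y$, there is equality. If $y\ge\theta_p$, the attempt gives at most $q_p(y)\le\gamma_p$. In the remaining case, $p=i_k$, $\rho_k\le y<\rho_{k-1}$ and $y<\theta_1$. The attempt then gives
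$$q_p(y)\big(f_{p'}(y)+q_{p'}(y)\lambda_k\big)\le\lambda_k,$$
because $w_p(y)\le\lambda_k$.

So no action at $t$ gives more than $V_p(t)$. The one-shot deviation principle applies, because the probability that play continues decays geometrically, uniformly over strategies.

*Parts (b) and (c).* We first show that at every position other than a tie, only the prescribed action is viable and $E_p(t)=\{e_p(t)\}$. Lemma 4 covers the positions $(i_k,t)$ with $\rho_k<t\le\rho_{k-1}$.

Next let $\rho_k<t<\rho_{k-1}$ and $p\ne i_k$. By Lemma 4, an attempt $y\in[t,\rho_{k-1}]$ pays exactly $q_p(y)\mu_k$. If $k\ge1$, all other available actions pay at most $\lambda_{k-1}=q_p(\rho_{k-1})\mu_k$, so only matching is viable. If $k=0$, Player 2 simply compares $q_2(t)$ with $\gamma_2$. In both cases (E1) gives $E_p(t)=\{e_p(t)\}$.

Finally let $0<t\le\rho_\infty$. By Lemma 4, a fold or an attempt above $\rho_\infty$ pays $p$ at most $\lambda_k<w_p(\rho_\infty)$, for all large $k$ with $i_k=p$. By (E3), such actions are not viable at marks up to $\rho_\infty$.

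Let $\Delta$ be the supremum of $v+h-1$ over $(v,h)\in E_1(y)\cup E_2(y)$ and $y\in[t,\rho_\infty]$. Then (E3) gives $\Delta\ge0$, and (E1) gives $\Delta\le\max_i q_i(t)\,\Delta$. So $\Delta=0$, and (E3) yields $E_p(y)=\{(w_p(y),1-w_p(y))\}$. An attempt $y\in[t,\rho_\infty]$ thus pays exactly $w_p(y)$, and only matching is viable.

This proves (c). For (b), it remains to treat ties reached during play. The tie $(2,\theta_2)$ is never reached, since Player 1 never attempts $\theta_2$. A tie $(i,\rho_k)$ with $i=i_k$ is reached only after $j=i_{k+1}$ attempts $\rho_k$ with expected payoff $\lambda_{k+1}$. Her continuation payoff must then be $\mu_k$.

By Step 2 of Lemma 4, $i$ either plays $y_k$, which gives $j$ exactly $\mu_k$, or matches, which gives $j$ at most $f_i+q_iq_j\mu_k<\mu_k$. So $i$ plays $y_k$ almost surely, with expected payoff $\lambda_k$. The same argument then applies at the next rung. ∎

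## IV. Length of the Ladder and Optimal Utilities

Put $\alpha=a_1/a_2$, as in [1]. Up to scale, the ladder depends only on $\alpha$ and $\bar c_1$. Our labeling forces $\bar c_1>\max\{\alpha-1,0\}$, and we consider that range.

**Theorem 2.** *There is a number $c^*(\alpha)$, with $\max\{\alpha-1,0\}<c^*(\alpha)<\alpha^2/(1+\alpha)$, such that:*

1. *If $\bar c_1\ge\alpha$, then $L=0$.*
2. *If $\alpha^2/(1+\alpha)\le\bar c_1<\alpha$, then $L=1$.*
3. *If $c^*<\bar c_1<\alpha^2/(1+\alpha)$, then $2\le L<\infty$. Here $L$ is nonincreasing in $\bar c_1$, and $L\to\infty$ as $\bar c_1\downarrow c^*$.*
4. *If $\bar c_1\le c^*$, then $L=\infty$. If $\bar c_1<c^*$, then also $\rho_\infty>0$.*

The proof is in the Appendix. For equal abilities, the ladder can be computed explicitly.

**Corollary 1.** *Let $a_1=a_2=1$ and $c=\bar c_1>\bar c_2$. Then $c^*(1)=1/3$, and the following hold.*

(a) *If $c\le1/3$, then $\rho_\infty=2d/(1+d)$, where $d=\sqrt{(1-3c)/(1+c)}$.*

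(b) *If $1/3<c<1$, define $\phi\in(0,\pi/4)$ by $\cos2\phi=(1-c)/(2c)$. Then*
$$L=\Big\lceil\frac{\pi}{2\phi}\Big\rceil-2,\qquad \rho_k=1-\frac{\sin((k+1)\phi)}{\sin((k+3)\phi)}.$$

(c) *Let $c=1/(1+2\cos(\pi/n))$ for an integer $n\ge3$. As $t_0\downarrow0$, Player 1's utility $\bar u_1$ tends to $c$ if $n$ is odd and to $(1-c)/2$ if $n$ is even, whoever starts.*

The constant $1/3$ also governs identical players, for whom Theorem 1(b) does not apply.

**Proposition 1.** *Let $a_1=a_2=1$ and $\bar c_1=\bar c_2=c$. Take $\rho_\infty$ from Corollary 1(a) if $c\le1/3$, and $\rho_\infty=0$ otherwise. If $t_0\le\rho_\infty$, then in every equilibrium both players match until one fails. If $\rho_\infty<t_0<1/(1+c)$, the equilibrium outcome is not unique.*

**Key insights:** Suppose the thresholds differ and the opening mark is small. The four cases of Theorem 2 then give immediate surrender, a single deterring raise, gradual escalation, and (when $\bar c_1<c^*$) a fight to the first failure. In the last case, as $t_0\downarrow0$, Player $i$ wins with limiting probability
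$$\frac{x_{i,\max}^r}{x_{1,\max}^r+x_{2,\max}^r}.$$
This is Tullock's contest success function [14], with abilities in place of efforts.

In [1], each player's utility falls as her own failure cost rises. Corollary 1(c) shows that a right of reply breaks this monotonicity infinitely often. The listed costs decrease to $1/3$, and Player 1's limiting utility is alternately above and below $1/3$. A change in her cost changes the parity of $L$, and hence who must take the first step.

*Proof of Corollary 1.* Write $\gamma=\gamma_1$ and drop the player indices. By (1), $q(1-w)=w$. So (2) gives $\mu_{k+1}=1-\lambda_k$ and $\lambda_{k+1}\mu_{k+1}=\lambda_k\mu_k$. Hence $\lambda_k\mu_k=\gamma$ for every $k$, and
$$\lambda_0=\gamma,\qquad \lambda_{k+1}=\frac{\gamma}{1-\lambda_k},\qquad \rho_k=\frac{1-2\lambda_k}{1-\lambda_k}.$$

If $c\le1/3$, then $\gamma\le1/4$. The $\lambda_k$ increase strictly to $(1-d)/2$, the smaller root of $\lambda(1-\lambda)=\gamma$. This proves (a).

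If $1/3<c<1$, then $4\gamma\cos^2\phi=1$. The recursion has the classical Chebyshev solution
$$\lambda_k=\frac{\sin((k+1)\phi)}{2\cos\phi\,\sin((k+2)\phi)}=\frac12\Big(1-\tan\phi\,\cot((k+2)\phi)\Big),$$
as one checks from $\sin(z-\phi)+\sin(z+\phi)=2\cos\phi\sin z$. The rungs therefore stay positive exactly while $(k+2)\phi<\pi/2$. This proves (b) and $c^*(1)=1/3$.

In (c) we have $2\phi=\pi/n$, so $L=n-2$, $\lambda_L=1/2$ and $\mu_L=2\gamma$. By Theorem 1, Player 1's limiting payoff is $\lambda_L$ for even $L$ and $\mu_L$ for odd $L$. A payoff $v$ corresponds to the utility $(1+c)v-c$, which gives the claim. ∎

*Proof of Proposition 1.* Theorem 1(a) applies under both labelings of the players. If $\rho_\infty<t_0<1/(1+c)$, the first mover matches under one labeling and raises or folds under the other. So the outcome is not unique.

Now let $t=t_0\le\rho_\infty$ and $(v,h)\in E_p(t)$. If the action $y^+$ in (E1) is a fold, then $vh\le\gamma$. Otherwise it is an attempt $y<1$, and for some $(v',h')\in E_{p'}(y)$ we have
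$$v=q(y)h',\qquad h\le f(y)+q(y)v'.$$
By (E3), $v'\ge w(y)$, so $q(y)\big(f(y)+q(y)v'\big)\le v'$. It follows that
$$vh\le v'h',\qquad 0\le v+h-1\le q(t)(v'+h'-1).$$
Repeat this step from $(v',h')$. If the process reaches a fold, then $vh\le\gamma$. If it never does, then $v+h=1$.

Since $t\le\rho_\infty$, we have $w(t)(1-w(t))\ge\gamma$. In either case, therefore, (E3) forces $(v,h)=(w(t),1-w(t))$. By (E3) again, matching gives the waiter at least $1-w(t)$, and any other action gives her strictly more than $1-w(t)$. So the mover matches almost surely, at every turn. ∎

### Numerical Examples

Table I lists exact outcomes for $a_1=a_2=1$ and $\bar c_2<\bar c_1$, in the limit $t_0\downarrow0$. Each raise is followed by the player who makes it. In rows 1–5, Player 1 folds at the end if nobody has failed.

| Row | $\bar c_1$ | Successive raises | Pr(Player 2 wins) | Pr(no failure) | $\bar u_1$ |
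|---|---|---|---|---|---|
| 1 | 1 | none | 1 | 1 | 0 |
| 2 | 3/4 | 1/4 (P2) | 3/4 | 3/4 | 1/4 |
| 3 | 1/2 | 1/2 (P2) | 1/2 | 1/2 | 1/2 |
| 4 | 3/7 | 1/4 (P1), 4/7 (P2) | 4/7 | 9/28 | 9/28 |
| 5 | 2/5 | 1/11 (P2), 1/3 (P1), 3/5 (P2) | 6/11 | 8/33 | 1/3 |
| 6 | 1/4 | none; both match | 1/2 | 0 | 3/8 |

*Table I. Equilibrium outcomes for equal abilities.*

In row 4, Player 1 raises the mark herself, although she knows that she will fold if the reply succeeds. Rows 3 and 6 show that doubling her failure cost from $1/4$ to $1/2$ raises her utility and halves the probability that anyone fails.

## V. Conclusion

We solved the contest with failures when the players may reply without limit. For distinct thresholds, and away from ties, its equilibrium outcome is unique and is determined by one recursion. That recursion produces arbitrarily long escalation under complete information. We have a formula for the critical cost only for equal abilities, and only a partial description of the equilibria for equal thresholds. With player-specific exponents the functions $w_i$ need not be monotone, and that case remains open.

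## VI. Appendix: Proof of Theorem 2

Case 1 follows from $\rho_0=a_2(\alpha-\bar c_1)$. If $\rho_0>0$, then (2) gives $\rho_1=a_1+a_2-a_1a_2/\rho_0$. This is nonpositive exactly when $\bar c_1\ge\alpha^2/(1+\alpha)$, which proves case 2.

Put $m_k=(\rho_{k-1}-\rho_k)/a_{i_k}$. For $k\ge1$ with $\rho_k>0$ and $j=i_{k+1}$, equation (2) reads
$$\frac{a_j-\rho_{k+1}}{a_1+a_2-\rho_{k+1}}=\frac{a_j-\rho_k}{a_1+a_2-\rho_{k-1}}.$$
Equivalently, $a_j-\rho_{k+1}=(a_j-\rho_k)/(1-m_k)$, where $m_k<1$. Hence
$$m_1=\frac{(a_1-\rho_0)(a_2-\rho_0)}{a_2\rho_0},\qquad m_{k+1}=\frac{q_j(\rho_k)\,m_k}{1-m_k}=\Big(1-\frac{\rho_{k+1}}{a_j}\Big)m_k.\tag{4}$$
By induction, each $m_k$ increases and each $\rho_k$ decreases continuously in $\bar c_1$, wherever it is defined. So $L$ is nonincreasing.

We next show that $L=\infty$ for small $\bar c_1$. Let $a=\max\{a_1,a_2\}$ and $\kappa=1-\rho_0/(2a)$. As $\bar c_1\downarrow\max\{\alpha-1,0\}$, we have $\rho_0\uparrow\min\{a_1,a_2\}$ and $m_1\to0$. So we may assume $m_1\le\rho_0^2/(8a^2)$, which gives $\rho_1\ge\rho_0/2$.

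If $\rho_k\ge\rho_0/2$, then (4) gives $m_l\le\kappa^{l-1}m_1$ for $l\le k$, and $m_{k+1}\le2\kappa^km_1$. Therefore
$$\rho_0-\rho_{k+1}\le\frac{2am_1}{1-\kappa}\le\frac{\rho_0}{2}.$$
By induction, every rung is at least $\rho_0/2$.

Let $c^*$ be the supremum of the costs for which $L=\infty$. Then $\max\{\alpha-1,0\}<c^*\le\alpha^2/(1+\alpha)$. Suppose the ladder at $c^*$ had finite length $K$; necessarily $K\ge1$. As $\bar c_1\uparrow c^*$, we would have $0<\rho_{K+1}<\rho_K\to0$, and so $m_{K+1}\to0$. But (4) gives $m_{K+1}\ge q_j(\rho_K)m_K$, which has a positive limit. This contradiction shows that $L=\infty$ at $c^*$. In particular, $c^*<\alpha^2/(1+\alpha)$.

Continuity of each rung now gives $L\to\infty$ as $\bar c_1\downarrow c^*$. Finally, if $\bar c_1<c^*$, the monotonicity of the $m_k$ gives
$$\rho_k(\bar c_1)\ge\rho_k(c^*)+a_2(c^*-\bar c_1)$$
for all $k$. Hence $\rho_\infty>0$. ∎
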